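\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bG}{\mathbf G}
\newcommand{\Dtot}{D_{\mathrm{tot}}}
\newcommand{\Dttot}{\tilde D_{\mathrm{tot}}}
\newcommand{\Dstar}{\mathcal D^\star}
\newcommand{\eps}{\varepsilon}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{tool}[theorem]{Tool}
\newenvironment{steps}{\begin{enumerate}[label=\textit{Step~\arabic*.},leftmargin=*,itemsep=1pt,topsep=2pt]}{\end{enumerate}}

\title{How many features does an optimal toy model represent?\\ A sharp transition at every density,\\ and the exact solution of the dense model}
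\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The number of features in a model, and their total dimensionality, are usually read off with a norm threshold. Tajfar and Tajfar \cite{tajfar} report a trained toy model in which a quarter of the dimensionality lies on vectors below the threshold. We ask whether a well-optimised model can look like this, and more generally what the loss alone forces.

We study the tied ReLU model of Elhage et al.\ \cite{elhage} with $n$ equally important features, width $d$ and any fixed feature density $p$. Nothing is assumed about the weights. We prove that there is a critical ratio $1<\alpha_c(p)<\infty$ with the following properties as $d\to\infty$. When $n/d$ stays below it, near-optimal models represent almost every feature. Above it, extra features bring no gain: the optimal loss is an affine function of $d$ up to $o(d)$, and $O(d)$ features carry all but $o(d)$ of the dimensionality, however large $n$ is. At every finite size, a threshold $\tau$ hides dimensionality at most $O(\Delta+\tau^2d)$, where $\Delta$ is the excess of the loss over that affine law. The proof gives feature dimensionality an operational meaning: replacing a set of features by Gaussian noise frees as many dimensions as their dimensionalities add up to.

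For dense features ($p=1$) we solve the model exactly at large width and derive the sum rule from the loss. The orthogonal solution is not optimal. Given enough features, every near-optimal model represents more than $10d/9$ of them; numerically the count is $1.39\,d$.

\paragraph{Limitations.} The results concern the loss landscape and say nothing about training dynamics. For $p<1$ the constants are not explicit and the sum rule is not proved.

\paragraph{Keywords:} superposition; feature dimensionality; sum rule; phase transition; certificates.

\paragraph{AI use statement.} This paper, including its proofs, was produced by an AI system.

\section*{Executive summary}

\paragraph{Question.} Feature dimensionality $D_i$ is unstable at short columns, and a norm threshold can change its total by $24.8\%$ \cite{tajfar}. The remedy in \cite{tajfar} is to change the metric. That leaves open whether the short columns belong in a good model. They might: very many tiny columns can fill whole dimensions and lower the loss by as much as an orthogonal basis does. If optimal models used such columns, no threshold would give a meaningful feature count.

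\paragraph{Sources.} The model, $D_i$ and the empirical sum rule $\sum_iD_i\approx d$ are due to Elhage et al.\ \cite{elhage}. Scherlis et al.\ \cite{scherlis} prove $\sum_iD_i\le d$ and solve the allocation of dimensionality in a quadratic model. Ivanov et al.\ \cite{ivanov} derive consequences of the sum rule, taking it as a hypothesis. The two closest works rest on approximations. Cowsik et al.\ \cite{cowsik} compute the large-system loss of permutation-symmetric solutions with Gaussian interference. Guo et al.\ \cite{guo} found the transition from partial to full representation in experiments, and explain it by assuming two groups of columns and Gaussian interference. Rigorous results exist for related problems: loss bounds for power activations \cite{basu}, support recovery \cite{ivanitskiy}, and Gaussian data with a nonlinear encoder \cite{shevchenko}. We know of no earlier proof of the transition, or of the sum rule, for the ReLU model at a fixed density.

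\paragraph{Main results.}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \emph{Exchange} (Theorem~\ref{thm:exchange}). Any set $T$ of features can be traded for $\sum_{j\in T}D_j$ dimensions. The other features see Gaussian noise of the same variance in its place.
\item \emph{Certificate} (Theorem~\ref{thm:core}). At every density and size, all but $O(d)$ features have total dimensionality $O(\Delta)$. The loss also bounds the differences between the plain, thresholded and regularised totals of \cite{tajfar}.
\item \emph{Transition} (Theorem~\ref{thm:transition}). At every density there is a sharp transition between full and partial representation at a finite ratio $\alpha_c>1$.
\item \emph{Dense model} (Theorem~\ref{thm:dense}). For $p=1$ the limiting optimal loss is given by a scalar Gaussian formula. The sum rule holds for every threshold up to $1/2$, with error at most an explicit multiple of $\Delta$.
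\end{enumerate}

\paragraph{What was verified.} All proofs are given in full. Their only numerical input is five values of a Gaussian integral (Tool~\ref{tool:J}) and elementary arithmetic. They have not been independently reviewed, and no experiments were run.

\paragraph{What failed or is open.} For $p=1$ we prove an exact formula for $\alpha_c$ and the enclosure $10/9<\alpha_c<2$. The decimal $1.39$ and the uniqueness of the optimal dimensionality are numerical observations. For $p<1$ we do not determine $\alpha_c$.

\section*{Roadmap}

Sections~\ref{sec:notation}--\ref{sec:prelim} contain notation, definitions and a priori bounds. Section~\ref{sec:T1} proves the exchange theorem. Section~\ref{sec:T2} applies it to short columns and obtains the certificate and the transition. Section~\ref{sec:T3} solves the dense model. Section~\ref{sec:open} lists contributions and open problems.

\section{Notation and conventions}\label{sec:notation}

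We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$ and $z_-=(-z)_+$. For a square matrix $A$ and an index set $P$, $A_P$ is the principal submatrix. The variable $Z$ is standard normal and independent of everything else. Its density is $\varphi$, and $\varphi_\sigma$ is the density of $\sigma Z$. The letters $C,c$ denote positive constants that depend only on the density $p$ and may change from line to line; $a_0,a_1,c_0$ are fixed constants of this kind.

\section{Definitions}\label{sec:defs}

\begin{definition}[the model \cite{elhage}]
Fix $p\in(0,1]$. The inputs $x_1,\dots,x_n$ are independent. Each is uniform on $[0,1]$ with probability $p$ and is $0$ otherwise, so it has mean $\mu=p/2$ and variance $v=p/3-p^2/4$. For $W\in\R^{d\times n}$ with columns $W_i$, and $b\in\R^n$, put
\[
G=W^\top W,\qquad y=Gx+b,\qquad \mathcal L(W,b)=\sum_i\E\big(x_i-(y_i)_+\big)^2 .
\]
\end{definition}

\begin{definition}[measurements \cite{elhage,tajfar}]
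Put $a_i=G_{ii}=\|W_i\|^2$, $\bar a_i=\min(a_i,1)$ and $q_i=(G^2)_{ii}=\sum_jG_{ij}^2$. The \emph{feature dimensionality} is $D_i=a_i^2/q_i\le1$. Its regularised version, for $\lambda>0$, is $\tilde D_i=a_i^2/(q_i+\lambda a_i)$. Both are $0$ if $W_i=0$. Their totals are $\Dtot$ and $\Dttot$, and $D_T=\sum_{j\in T}D_j$. For $\tau\ge0$, $n_\tau$ is the number of columns with $\|W_i\|>\tau$, and $\Dtot^{(\tau)}$ is the sum of $D_i$ over these columns.
\end{definition}

\begin{definition}[gain and deficit]
The \emph{gain} of feature $i$ is its improvement over the constant predictor:
\[
g_i=g_i(W)=v-\min_{b_i}\E\big(x_i-(y_i)_+\big)^2 .
\]
The minimum exists because the error is continuous in $b_i$, constant for very negative $b_i$, and tends to infinity with $b_i$. The total gain is $g(W)=\sum_ig_i=nv-\min_b\mathcal L(W,b)$. For $\alpha\in[0,\infty]$ put
\[
f(\alpha)=\sup\{g(W)/d:\ d\ge1,\ 0\le n\le\alpha d,\ W\in\R^{d\times n}\},\qquad \gamma=f(\infty).
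\]
So $\gamma$ is the best possible gain per dimension. The \emph{deficit} of $W$ is
\[
\Delta=\Delta(W)=\gamma d-g(W)=\min_b\mathcal L(W,b)-(nv-\gamma d)\ \ge0 .
\]
A sequence of models is \emph{near-optimal at ratio} $\alpha\in(0,\infty]$ if $d\to\infty$, $n/d\to\alpha$, and each loss is within $o(d)$ of the infimum over models of the same shape.
\end{definition}

\begin{definition}[Gaussian replacement]
For $T\subset[n]$ and $i\notin T$, let $g_i^T$ be the gain of feature $i$ when the inputs $x_j$, $j\in T$, are replaced by independent normal variables of mean $\mu$ and variance $v$. Here we take the supremum of the gain over $b_i$.
\end{definition}

\section{Tools and preliminary facts}\label{sec:prelim}

\subsection{Tools}

\begin{tool}[capacity bound \cite{scherlis}]\label{tool:cap}
$\Dtot\le d$ for every $W\in\R^{d\times n}$.
\end{tool}

\begin{tool}[independent sums \cite{petrov}]\label{tool:sums}
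Let $Q(X;s)=\sup_z\Prob(z\le X\le z+s)$.
(i) \emph{Kolmogorov--Rogozin:} for independent $X_k$, $Q(\sum_kX_k;s)\le C\big(\sum_k(1-Q(X_k;s))\big)^{-1/2}$.
(ii) \emph{Berry--Esseen:} the distribution function of $\sum_jw_jx_j$ is within $C\max_j|w_j|/\|w\|$ of the normal one with the same mean and variance.
(iii) \emph{Paley--Zygmund:} $\Prob(X\ge\frac12\E X)\ge(\E X)^2/(4\E X^2)$ for $X\ge0$.
We also use Hoeffding's inequality and Lindeberg's central limit theorem.
\end{tool}

\begin{tool}[unimodality \cite{dharma}]\label{tool:uni}
A convolution of symmetric unimodal densities is symmetric unimodal. Every such density is a mixture of uniform densities on intervals $[-R,R]$ with $R>0$.
\end{tool}

\begin{tool}[Gaussian tail moments]\label{tool:J}
Let $J_k(t)=\E(Z-t)_+^k$, so that $J_k'=-kJ_{k-1}$, and
\[
J(t):=J_3(t)=(t^2+2)\varphi(t)-(t^3+3t)\Prob(Z>t).
\]
Each $J_k$ is log-concave, as a convolution of log-concave functions. Comparing with $t=0$ gives $J_2\le1.26J_1$ and $-J'\ge1.87J$ on $[0,\infty)$. To the digits shown,
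\[
J(0)=0.79788,\quad J(0.6)=0.23352,\quad J(1)=0.091291,\quad J(1.5)=0.02434,\quad J(\sqrt3)=0.01242 .
\]
\end{tool}

\subsection{Preliminary facts P1--P4}

\begin{lemma}[P1: three formulas for the gain]\label{lem:P1}
Let $x$ be one input and $y=ax+R$, with $a\ge0$, $R$ independent of $x$, and $\Var y=vq$. Then $g=v-\E(x-y_+)^2$ satisfies
\begin{align}
g&=v(2a-q)-(\E y-\mu)^2+\E[y_-^2+2xy_-],\label{eq:clip}\\
g&\le2va-\E(y_+-\mu)^2,\label{eq:cov}\\
g&\le-\mu^2+\Prob(x>0,\ 0<y<2)\le-\mu^2+2/a.\label{eq:window}
\end{align}
\end{lemma}
\begin{proof}
\begin{steps}
\item For \eqref{eq:clip}, take expectations in $(x-y_+)^2=(x-y)^2-y_-^2-2xy_-$.
\item We have $g=2\Cov(x,y_+)-\E(y_+-\mu)^2$. Given $R$, $y_+$ is an $a$-Lipschitz function of $x$, so the covariance is at most $va$. This is \eqref{eq:cov}.
\item Also $g=-\mu^2+\E[2xy_+-y_+^2]$. The integrand is at most $1$, and it is positive only if $x>0$ and $0<y<2$. Given $R$, this event has probability at most $2/a$.\qedhere
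\end{steps}
\end{proof}

\begin{lemma}[P2: deletion and the large-width limit]\label{lem:P2}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Deleting the columns in $T$ lowers neither $g_i$ nor $D_i$ for $i\notin T$. It lowers $g(W)$ by at most $\sum_{j\in T}g_j\le2v\sum_{j\in T}\bar a_j$.
\item $f$ is non-decreasing and concave, and $f(\alpha)\le v\alpha$. A sequence that is near-optimal at ratio $\alpha$ has $g(W)/d\to f(\alpha)$.
\item $\gamma>v$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{steps}
\item (i): conditionally on the deleted inputs, their only effect on $y_i$ is a shift of the bias. So $g_i$ cannot fall. Deletion can only lower $q_i$. Finally $g_j\le\min(v,2va_j)$ by \eqref{eq:cov}.
\item (ii): monotonicity and $f(\alpha)\le v\alpha$ are immediate. Gains add under block-diagonal sums. Given models of widths $d_1,d_2$, the sum of $d_2$ copies of the first and $d_1$ copies of the second averages both $n/d$ and $g/d$. So $f$ is midpoint concave, hence concave and continuous on $[0,\infty)$.
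\item We have $g(W)/d\le f(n/d)$. Conversely, fix a model of shape $d_1\times n_1$ with $n_1\le\alpha d_1$. Then $(1-o(1))d/d_1$ copies of it fit into shape $d\times n$, padded with zeros. This proves the limit.
\item (iii): take $W=(0.8,-0.6)$ and biases with $\E y_i=\mu$. The terms $v(2a_i-q_i)$ in \eqref{eq:clip} sum to $v$. At $(x_1,x_2)=(0,1)$ we have $y_1=0.84\mu-0.48<0$, so the last term of \eqref{eq:clip} is positive for $i=1$.\qedhere
\end{steps}
\end{proof}

Put $\eta=\mu^2/2$. We call $W$ \emph{regular} if $g_i\ge-\eta\bar a_i$ for every $i$.

\begin{lemma}[P3: pruning]\label{lem:P3}
Let $T_0=\{j:g_j<-\eta\bar a_j\}$, and let $W^\circ$ be $W$ without these columns. Then $W^\circ$ is regular, $g(W^\circ)\ge g(W)+\eta\sum_{j\in T_0}\bar a_j$, and $\sum_{j\in T_0}(D_j+\bar a_j)\le2\Delta(W)/\eta$.
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:P2}(i). Since $g(W^\circ)\le\gamma d$, we get $\sum_{T_0}\bar a_j\le\Delta/\eta$. For $j\in T_0$, \eqref{eq:clip} gives $v(2a_j-q_j)\le g_j<0$. Hence $q_j>2a_j$ and $D_j\le\bar a_j$.
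\end{proof}

The next lemma says that a short column earns strictly less than the best rate $\gamma$ on the dimensionality it occupies.

\begin{lemma}[P4: regular models]\label{lem:P4}
We have $\gamma<\infty$, and there are $a_0,c_0>0$ such that every regular $W$ satisfies:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $a_i\le C$ and $q_i\le Ca_i$ for all $i$, and $\sum_ia_i\le Cd$;
\item if $a_i\le a_0$, then $\E y_i\ge\mu/2$ at an optimal bias, and $\gamma D_i-g_i\ge2c_0(D_i+q_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use optimal biases and drop the index $i$. A zero column has $y=\mu$ and $g=0$, so assume $a>0$.
\begin{steps}
\item By \eqref{eq:window}, $\Prob(0<y<2)\ge\eta$ and $a\le2/\eta$. So all entries of $G$ are at most $2/\eta$ in absolute value. Tool~\ref{tool:sums}(ii) then gives $\eta\le C/\sqrt q$, that is, $q\le C$.
\item Write $y-\mu=m+Y$ with $\E Y=0$. Then $\E Y^2=vq$ and $\E Y^4\le Cq^2$. Since $|y_+-\mu|\ge\min(|y-\mu|,\mu)$, regularity and \eqref{eq:cov} give
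\[
M:=\E\min\big((m+Y)^2,\mu^2\big)\le2va-g\le(2v+\eta)a .
\]
\item Let $Y'$ be an independent copy of $Y$. By Tool~\ref{tool:sums}(iii), $\Prob(|Y-Y'|\ge\sqrt{vq})\ge c$. Hence $\Prob(|m+Y|\ge\frac12\sqrt{vq})\ge c/2$, and $M\ge cq$ by Step~1. So $q\le Ca$, which is the same as $a\le CD$. Tool~\ref{tool:cap} completes (i). For an arbitrary $W$ it follows that $g(W)\le g(W^\circ)\le2vCd$, so $\gamma<\infty$.
\item If $|m|>\mu/2$, Chebyshev's inequality gives $M\ge\mu^2/16-vq$. For small $a$ this contradicts Steps~2--3. So $|m|\le\mu/2$. Then $\min((m+Y)^2,\mu^2)\ge(m+Y)^2-16Y^4/\mu^2$, and Step~2 gives $g\le2va-vq+Cq^2$.
\item Since $a=\sqrt{Dq}$, we get $\gamma D-g\ge\gamma D-2v\sqrt{Dq}+vq-Cq^2$. The first three terms are a positive definite form in $(\sqrt D,\sqrt q)$, because $\gamma>v$. So they are at least $3c_0(D+q)$ for some $c_0>0$. Choose $a_0$ so small that $Cq^2\le c_0q$.\qedhere
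\end{steps}
\end{proof}

\section{T1: features can be exchanged for dimensions}\label{sec:T1}

Deleting a column does not usually lower the rank of $W$, so it is not obvious that $D_j$ measures anything that can be recovered. We recover it in two stages. A random elimination step lowers the rank with probability $D_j$ and preserves two moments of the Gram matrix. A Hadamard rotation of many copies then turns the random Gram matrix into one deterministic model.

\begin{lemma}[elimination]\label{lem:elim}
Let $T\subset[n]$ and $P=[n]\setminus T$. There is a random positive semidefinite matrix $\bG$, indexed by $P$ and taking finitely many values, such that
\[
\E\bG=G_P,\qquad \E\bG^2=(G^2)_P,\qquad \E\rank\bG\le\rank G-D_T .
\]
\end{lemma}
\begin{proof}
\begin{steps}
\item \emph{One feature.} Let $T=\{j\}$, let $V$ be $W$ without column $j$, and put $S=VV^\top$. If $D_j=0$ then $W_j=0$. If $D_j=1$ then $W_j$ is nonzero and orthogonal to the other columns. In both cases $\bG=V^\top V$ works.
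\item Otherwise put $u=W_j/\|W_j\|$, so that $D_j=a_j/(a_j+u^\top Su)$. Let
\[
\theta=\begin{cases}-1&\text{with probability }D_j,\\ D_j/(1-D_j)&\text{with probability }1-D_j,\end{cases}\qquad M=I+\theta uu^\top,\qquad \bG=V^\top MV .
\]
Then $M$ is positive semidefinite, $\E\theta=0$ and $\E\theta^2=D_j/(1-D_j)=a_j/(u^\top Su)$.
\item Hence $\E M=I$ and $\E[MSM]=S+a_juu^\top=WW^\top$. Multiplying by $V^\top$ and $V$ gives the two moment identities. Always $\rank\bG\le\rank G$. When $\theta=-1$, $M$ projects out a direction in the range of $W$, so $\rank\bG\le\rank G-1$.
\item \emph{Induction.} For general $T$, eliminate one $j\in T$ and call the result $G'$. It has quantities $a_k',q_k',D_k'$ with $\E a_k'=a_k$ and $\E q_k'=q_k$. By Cauchy--Schwarz,
\[
a_k^2=\big(\E\sqrt{D_k'q_k'}\big)^2\le q_k\,\E D_k',\qquad\text{so}\qquad \E D_k'\ge D_k .
\]
Apply the induction hypothesis to each value of $G'$ and the set $T\setminus\{j\}$, and take expectations.\qedhere
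\end{steps}
\end{proof}

\begin{lemma}[mixing]\label{lem:mix}
Let $\bG$ be a random positive semidefinite $m\times m$ matrix taking finitely many values, and let $b\in\R^m$. Put $\bar G=\E\bG$, $\sigma_i^2=v(\E\bG^2-\bar G^2)_{ii}$ and
\[
\bar g=\sum_{i=1}^m\Big[v-\E\big(x_i-((\bar Gx)_i+b_i+\sigma_iZ)_+\big)^2\Big].
\]
As $N\to\infty$ along powers of $2$, there are models with $Nm$ features, width $N(\E\rank\bG+o(1))$ and gain at least $N(\bar g-o(1))$. In particular $\bar g\le\gamma\,\E\rank\bG$.
\end{lemma}
\begin{proof}
\begin{steps}
\item Let $H$ be an $N\times N$ Hadamard matrix, and let $G^{(1)},\dots,G^{(N)}$ be independent copies of $\bG$. Define a matrix $\mathcal G$ with $m\times m$ blocks
\[
\mathcal G_{rs}=\frac1N\sum_{k=1}^NH_{rk}H_{sk}G^{(k)}\qquad(r,s\in[N]).
\]
It is the conjugate of $\bigoplus_kG^{(k)}$ by the orthogonal matrix $N^{-1/2}H\otimes I_m$. So it is the Gram matrix of a model of width $\max(1,\sum_k\rank G^{(k)})$.
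\item Every diagonal block of $\mathcal G$ is $N^{-1}\sum_kG^{(k)}$, and every diagonal block of $\mathcal G^2$ is $N^{-1}\sum_k(G^{(k)})^2$. The entries of the other blocks of $\mathcal G$ have mean $0$. By Hoeffding's inequality they are all at most $N^{-1/3}$ in absolute value, with probability tending to $1$. Fix realisations for which this holds and for which the two averages and the average rank converge to their expectations.
\item In row $(r,i)$ of $\mathcal G$, the entries in block $r$ tend to row $i$ of $\bar G$. The other entries tend to $0$ uniformly, and their squares sum to $\sigma_i^2/v+o(1)$. Use the bias $b_i$ minus the mean contribution of these other entries.
\item By Lindeberg's theorem, their centred contribution converges in law to $\sigma_iZ$, uniformly in $r$. It is independent of the inputs in block $r$ and has bounded fourth moment. So the squared errors converge as well.\qedhere
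\end{steps}
\end{proof}

\begin{theorem}[exchange]\label{thm:exchange}
For every $W\in\R^{d\times n}$ and $T\subset[n]$,
\begin{equation}\label{eq:exchange}
\sum_{i\notin T}g_i^T\le\gamma\,(d-D_T).
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mix} to the matrix of Lemma~\ref{lem:elim}. Here $\bar G=G_P$ and $\sigma_i^2=v\sum_{j\in T}G_{ij}^2$. So the supremum of $\bar g$ over $b$ is the left side of \eqref{eq:exchange}.
\end{proof}

\noindent Credit: for $m=1$ and a two-valued $\bG$, Lemma~\ref{lem:mix} is the Hadamard construction of Cowsik et al.\ \cite{cowsik}. Elimination steps that are correct in expectation appear in randomised linear algebra, for example in \cite{kyng}. We have not seen the step of Lemma~\ref{lem:elim}, or its link to $D_j$, elsewhere.

\section{T2: a certificate and a transition at every density}\label{sec:T2}

Lemma~\ref{lem:P4}(ii) and Theorem~\ref{thm:exchange} suggest trading all short columns for dimensions. The trade has a cost, because Gaussian noise may hurt the remaining features more than the original interference did. For $p<1$ the inputs have an atom at $0$, so this cost can be as large as the benefit, even for tiny overlaps. We show that this happens for only $O(d)$ pairs of features.

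\begin{lemma}[cost of Gaussian replacement]\label{lem:swap}
Let $W$ be regular. There is a set $\mathcal E\subset[n]^2$ of at most $Cd$ pairs such that, for every $T\subset[n]$,
\[
\sum_{i\notin T}(g_i-g_i^T)\le c_0\sum_{j\in T}q_j+C\sum_{(i,j)\in\mathcal E,\ j\in T}a_j .
\]
\end{lemma}
\begin{proof}
Fix $i\notin T$ with $a=a_i>0$; a zero column is unaffected. Keep its optimal bias. We use Lindeberg's replacement method.
\begin{steps}
\item Replacement preserves the mean and variance of $y_i$, so it changes only the last term of \eqref{eq:clip}. That term is $\E h(y_i-ax_i)$, where $h(z)=\E[(ax_i+z)_-^2+2x_i(ax_i+z)_-]$. The function $h$ vanishes on $[0,\infty)$ and has a Lipschitz derivative. Almost everywhere,
\[
h''(z)=2\,\Prob(ax_i<-z)+2p\,a^{-2}|z|\,\one[-a<z<0].
\]
So $0\le h''\le2+2/a$, and $h''$ has total variation at most $2+4/a$.
\item Replace the inputs $j\in T$ one at a time. Put $w=G_{ij}$, $\xi=x_j-\mu$ and $\xi'=\sqrt v\,Z$. The cost of step $j$ is
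\[
\ell_{ij}=\E\big[h(R+w\xi)-h(R+w\xi')\big],
\]
where $R$ is the current version of $y_i-ax_i$ with $x_j$ set to $\mu$.
\item \emph{Small $a$.} By convexity $\E h(R+w\xi')\ge\E h(R)$. Since $|\xi|\le1$, Taylor's formula gives $\ell_{ij}\le w^2(1+1/a)\,\Prob(R\le|w|)$. For $a\le a_0$, Lemma~\ref{lem:P4} gives $\E R\ge\mu/2-a\mu$, $w^2\le Ca$ and $\E(R-\E R)^4\le Ca^2$. So $\Prob(R\le|w|)\le Ca^2$ for small $a$. Hence there is $a_1>0$ such that $\ell_{ij}\le c_0w^2$ whenever $a\le a_1$.
\item \emph{Large $a$.} Let $a>a_1$. For real $s$, the second-order Taylor remainder of $h(R+ws)$ at $R$ is at most $\frac12w^2s^2$ times the variation of $h''$ on $[R-|ws|,R+|ws|]$. By Fubini's theorem its expectation is at most
\[
Cw^2s^2\,Q(R;2|ws|)\le Cw^2s^2(1+4|s|)\,Q(R;|w|/2).
\]
The first two moments of $\xi$ and $\xi'$ agree, so $\ell_{ij}\le Cw^2Q(R;|w|/2)$.
\item For an integer $K$, let $\mathcal K_i$ consist of the $K$ indices $k\ne i$ with the largest $|G_{ik}|$, or of all of them if there are fewer. If $j\notin\mathcal K_i$ and $w\neq0$, then $R$ contains $K$ independent summands with coefficients at least $|w|$ in absolute value. Each of them, replaced or not, has $Q(\,\cdot\,;|w|/2)\le1-c$. By Tool~\ref{tool:sums}(i), $\ell_{ij}\le Cw^2/\sqrt K$. Fix $K=K(p)$ so that this is at most $c_0w^2$. If $j\in\mathcal K_i$, use $\ell_{ij}\le Cw^2\le Ca_j$.
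\item Let $\mathcal E=\{(i,j):a_i>a_1,\ j\in\mathcal K_i\}$. This set does not depend on $T$, and $|\mathcal E|\le K\sum_ia_i/a_1\le Cd$. Sum the bounds on $\ell_{ij}$ and use $\sum_iG_{ij}^2=q_j$.\qedhere
\end{steps}
\end{proof}

\begin{theorem}[certificate from the loss]\label{thm:core}
For each $p\in(0,1]$ there is $C$ such that the following hold for all $d,n$ and all $W\in\R^{d\times n}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item There is a set $P$ of at most $Cd$ features with $\sum_{j\notin P}(D_j+\bar a_j)\le C\Delta$.
\item For every $\tau\ge0$, $\sum_{j:\|W_j\|\le\tau}(D_j+\bar a_j)\le C(\Delta+\tau^2d)$. In particular
\[
0\le\Dtot-\Dtot^{(\tau)}\le C(\Delta+\tau^2d).
\]
\item For every $\lambda>0$, $0\le\Dtot-\Dttot\le C(\Delta+\sqrt\lambda\,d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{steps}
\item For (a) and (b) we may assume that $W$ is regular. Indeed, the columns removed in Lemma~\ref{lem:P3} contribute at most $C\Delta$, the deficit does not increase, and the other $D_j$ do not decrease.
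\item Let $T\subset\{j:a_j\le a_0\}$. Theorem~\ref{thm:exchange} and Lemma~\ref{lem:swap} give
\[
\gamma d-\gamma D_T\ \ge\ g(W)-\sum_{j\in T}g_j-c_0\sum_{j\in T}q_j-C\sum_{(i,j)\in\mathcal E,\ j\in T}a_j .
\]
Apply Lemma~\ref{lem:P4}(ii) to each $j\in T$, and use $2a_j\le D_j+q_j$. This yields
\begin{equation}\label{eq:main}
\sum_{j\in T}(D_j+a_j)\le C\Delta+C\sum_{(i,j)\in\mathcal E,\ j\in T}a_j .
\end{equation}
\item (a): let $P$ consist of the features with $a_j>a_0$ and those that occur in a pair of $\mathcal E$. Then $|P|\le Cd$ by Lemma~\ref{lem:P4}(i). For $T=[n]\setminus P$ the last sum in \eqref{eq:main} is empty.
\item (b): if $\tau^2\le a_0$, take $T=\{j:a_j\le\tau^2\}$. The last sum in \eqref{eq:main} is at most $|\mathcal E|\tau^2$. If $\tau^2>a_0$, use $\sum_j(D_j+a_j)\le Cd$.
\item (c): since $q_i\ge a_i^2$, a nonzero column has $0\le D_i-\tilde D_i\le\min(1,\lambda/a_i)D_i$. The columns with $a_i>\sqrt\lambda$ contribute at most $\sqrt\lambda\,d$. Apply (b) to the others.\qedhere
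\end{steps}
\end{proof}

\begin{remark}[the dependence on $\Delta$ is sharp]
Add $k$ new dimensions to any model, and let each carry $m$ new equal columns of norm $m^{-1/2}\le\tau$. By \eqref{eq:clip} the deficit grows by at most $(\gamma-v)k$, while $\Dtot-\Dtot^{(\tau)}$ grows by $k$.
\end{remark}

\begin{theorem}[sharp transition]\label{thm:transition}
For each $p\in(0,1]$ there is $\alpha_c\in(1,\infty)$ with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $f$ is strictly increasing on $[0,\alpha_c]$ and equals $\gamma$ on $[\alpha_c,\infty]$. So, as $d\to\infty$ and $n/d\to\alpha$, the optimal loss is $nv-\gamma d+o(d)$ if and only if $\alpha\ge\alpha_c$.
\item \emph{Full representation.} Let $0<\alpha<\alpha_c$. There is $\tau_0=\tau_0(p,\alpha)>0$ such that every near-optimal sequence at ratio $\alpha$ has $n_{\tau_0}=n-o(d)$.
\item \emph{Partial representation.} Let $\alpha_c\le\alpha\le\infty$. In every near-optimal sequence at ratio $\alpha$, the columns outside a set of size at most $Cd$ have total dimensionality $o(d)$, and they can be set to zero at a cost $o(d)$ in gain. For each $\tau>0$,
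\[
\limsup\frac{n_\tau}d\le C,\qquad \limsup\frac{\Dtot-\Dtot^{(\tau)}}d\le C\tau^2,
\]
where $C$ depends on neither $\tau$ nor $\alpha$. Moreover $\lim_{\tau\downarrow0}\liminf n_\tau/d\ge\alpha_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{steps}
\item (a): choose models with $\Delta/d\to0$, and delete the columns outside the set $P$ of Theorem~\ref{thm:core}(a). By Lemma~\ref{lem:P2}(i) this costs at most $C\Delta$. Hence $f(C)=\gamma$, and $\alpha_c:=\min\{\alpha:f(\alpha)=\gamma\}$ is finite.
\item A concave function is strictly increasing up to its first maximum. From $f(\alpha)\le v\alpha$ we get $\alpha_c\ge\gamma/v>1$. The statement on the loss is Lemma~\ref{lem:P2}(ii).
\item (b): let $\beta>0$ be the right derivative of $f$ at some point of $(\alpha,\alpha_c)$, and put $\tau_0^2=\beta/(4v)$. Delete the $k=n-n_{\tau_0}$ short columns. For large $d$, Lemma~\ref{lem:P2}(i) and concavity give
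\[
g(W)-\beta k/2\le d\,f\big((n-k)/d\big)\le d\,f(n/d)-\beta k .
\]
Since $g(W)=d\,f(n/d)-o(d)$, we get $k=o(d)$.
\item (c): here $\Delta=o(d)$. Everything except the last claim follows from Theorem~\ref{thm:core} and Lemma~\ref{lem:P2}(i), using $n_\tau\le|P|+C\Delta/\min(\tau^2,1)$. Deleting the columns of norm at most $\tau$ shows that $f(n_\tau/d)\ge\gamma-C\tau^2-o(1)$. The last claim now follows from (a).\qedhere
\end{steps}
\end{proof}

\section{T3: the exact solution of the dense model}\label{sec:T3}

In this section $p=1$, so $\mu=1/2$ and $v=1/12$. We show that Gaussian interference is the best that any Gram matrix can provide to a feature with $D_i\ge1/2$, and that smaller dimensionalities are inefficient. This reduces the matrix problem to a scalar one.

\begin{definition}[the scalar problem]
Let $U,U_1,U_2,\dots$ be independent and uniform on $[-\sqrt3,\sqrt3]$. A noise $\zeta$ is \emph{admissible} if $\zeta=Z$, or if $\zeta$ is a finite sum $\sum_jw_jU_j$ with $\sum_jw_j^2=1$. Let $x$ be uniform on $[0,1]$ and independent of $\zeta$. For $0<D\le1$ put
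\[
\eps=\sqrt{\frac{1-D}{12D}},\qquad u=6\eps,\qquad \psi_\zeta(D)=\frac1{12}-\inf_{a\ge0,\,b}\E\big(x-(a(x+\eps\zeta)+b)_+\big)^2 .
\]
Thus $1/D=1+u^2/3$. Let $\psi=\psi_Z$, with $\psi(0)=0$, and let $\hat\psi$ be the least concave majorant of $\psi$ on $[0,1]$. Let $\Dstar$ be the set of maximisers of $\psi(D)/D$.
\end{definition}

The centred interference on feature $i$ has variance $(q_i-a_i^2)/12=a_i^2\eps^2$, where $D=D_i$. Hence every nonzero column satisfies
\begin{equation}\label{eq:reduce}
g_i\le\psi_\zeta(D_i)\quad\text{for some admissible }\zeta .
\end{equation}

\subsection{The optimal bias}

\begin{lemma}\label{lem:bias}
$\psi$ is continuous on $(0,1]$. For $0<D<1$ and admissible $\zeta$, the value $\psi_\zeta(D)$ is attained by a pre-activation $y=a\big(x+\eps(t+\zeta)\big)$ with $a>0$ and $0<t\le u$.
\end{lemma}
\begin{proof}
\begin{steps}
\item By \eqref{eq:clip}, the choice $a=D$, $\E y=1/2$ has gain at least $D/12$. By Lemma~\ref{lem:P1}, every choice that is this good has $D/2\le a\le8$ and bounded $b$, locally uniformly in $D$. So the optimum is attained and $\psi$ is continuous. Varying the bias and the scale of an optimal $y$ gives
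\begin{equation}\label{eq:normal}
\E\big[(x-y)\one[y>0]\big]=0,\qquad \E\big[(x-y)y_+\big]=0 .
\end{equation}
\item Define $H(s)=\int_0^1(x-ax-s)\big(2-3(ax+s)\big)\one[ax+s>0]\,\mathrm dx$. By \eqref{eq:normal}, $\E H(b+a\eps\zeta)=0$. Integration gives $H(s)=0$ for $s\le-a$, and
\begin{align*}
a^2H(s)&=\ell^2(1-\ell)^2+|s|\,\ell\big(2-\tfrac52\ell+\ell^2\big)>0&&(-a<s<0,\ \ell=a+s),\\
H(s)&=(1-a)^2-\big(\tfrac72-3a\big)s+3s^2&&(s\ge0).
\end{align*}
We claim that $\int_{-R}^RH>0$ for every $R>0$.
\item For $0\le s\le a$ these formulas give
\[
H(s)+H(-s)=2(1-a)^2+\frac{s^2}{a^2}\big(6a^2-1-a-(\tfrac12+a)s\big)\ge2(1-a)^2+\frac{s^2}{a^2}\big(5a^2-\tfrac32a-1\big).
\]
For $R\le a$, the average of the right side over $[0,R]$ is
\[
\Big(1-\frac{R^2}{a^2}\Big)\,2(1-a)^2+\frac{R^2}{a^2}\Big(\frac{11}3a^2-\frac92a+\frac53\Big).
\]
The last quadratic has negative discriminant, so the claim holds.
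\item For $R\ge a$, put $X=R+a-1$. Then
\[
\int_{-R}^RH=a\big(\tfrac23-\tfrac{17}{24}a+\tfrac14a^2\big)+R\big(X^2-\tfrac14(2a-1)R\big).
\]
The first term is at least $a/7$. The second is non-negative if $a\le1/2$. If $a>1/2$, then $2a-1\le X$ and $R\le X+\frac12$, so its bracket is at least $X(\frac34X-\frac18)\ge-\frac1{192}$. The bracket can be negative only if $X<1/6$, and then $R<1$. This proves the claim.
\item Suppose $b\le0$. By Tool~\ref{tool:uni}, the law of $b+a\eps\zeta$ is a mixture of uniform laws on intervals centred at $b$. Each such interval is the union of a symmetric interval, possibly empty, and a subset of $(-\infty,0]$. By Steps~2--4, $\E H(b+a\eps\zeta)>0$ unless $y\le0$ almost surely. The first case contradicts Step~2, and the second has negative gain. So $b>0$, that is, $t>0$.
\item Put $w=y/a$. By \eqref{eq:normal}, $\E\big[x\one[w>0]\big]\,\E w_+^2=\E[xw_+]\,\E w_+$. Hence $\frac12\E w^2\ge\E[xw]\,\E w$. Expanding gives $\eps t\le6\eps^2$, that is, $t\le u$.\qedhere
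\end{steps}
\end{proof}

\subsection{Gaussian interference is optimal}

Sums of uniform variables are known to be dominated by a Gaussian for even test functions with convex second derivative; see Lata{\l}a and Oleszkiewicz \cite{latala}. Our test function is not of that type. We therefore use an exact interpolation formula and compare its terms.

\begin{lemma}\label{lem:gauss}
For $1/2\le D\le1$ and admissible $\zeta$, $\psi_\zeta(D)\le\psi(D)$.
\end{lemma}
\begin{proof}
We may assume $D<1$ and $\zeta=\sum_jw_jU_j$. Take $a,t$ from Lemma~\ref{lem:bias}, and put $L=1/\eps$ and $z=t+L$. Then $L\ge\sqrt{12}$ and $0<t\le6/L\le L/2$.
\begin{steps}
\item Only the last term of \eqref{eq:clip} depends on the law of $\zeta$. Integrating over $x$ and using the symmetry of $\zeta$, we find that it equals $\E F(\zeta)$, where
\[
F(s)=\tfrac13a(1+a)\eps^3\big[(s-t)_+^3-(s-z)_+^3\big]-a\eps^2(s-z)_+^2 .
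\]
It suffices to show $\E F(\zeta)\le\E F(Z)$.
\item Let $U^\circ$ have density proportional to $(3-s^2)_+^2$. For smooth $\phi$, integration by parts gives
\[
\E[U\phi(U)]=\E\phi'(U)-\tfrac15\E\phi'''(U^\circ).
\]
Let $\zeta_j$ be $\zeta$ with $U_j$ replaced by an independent $U^\circ$. By Tool~\ref{tool:uni}, $U^\circ$ is a mixture of uniform laws on symmetric subintervals of $[-\sqrt3,\sqrt3]$. So $\zeta_j$ is symmetric unimodal, $\E\zeta_j^2\le1$, and $\E e^{\theta\zeta_j}\le e^{\theta^2/2}$ for all $\theta$.
\item For $0<\rho<1$ put $\sigma=\sqrt{1-\rho^2}$ and $F_\sigma=F*\varphi_\sigma$. By the heat equation and Step~2,
\[
\frac{\mathrm d}{\mathrm d\rho}\E F_\sigma(\rho\zeta)=\E[\zeta F_\sigma'(\rho\zeta)]-\rho\,\E F_\sigma''(\rho\zeta)=-\frac{\rho^3}5\sum_jw_j^4\,\E F_\sigma^{(4)}(\rho\zeta_j).
\]
Let $k=k_{j,\rho}$ be the density of $\rho\zeta_j+\sigma Z$. Integrating in $\rho$ gives
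\[
\E F(Z)-\E F(\zeta)=\frac{2a\eps^3}5\sum_jw_j^4\int_0^1\rho^3\big[(1+a)(k(t)-k(z))+Lk'(z)\big]\,\mathrm d\rho .
\]
So it suffices to prove, for each $j$,
\begin{equation}\label{eq:kernel}
\int_0^1\rho^3k(t)\,\mathrm d\rho\ \ge\ \int_0^1\rho^3\big(k(z)+L|k'(z)|\big)\,\mathrm d\rho .
\end{equation}
\item \emph{The left side.} By Jensen's inequality, $k(t)\ge(2\pi\sigma^2)^{-1/2}e^{-(t^2+\rho^2)/(2\sigma^2)}$. For $\rho^2\le1/2$ this is at least $(\pi e)^{-1/2}e^{-t^2}$. Since $\int_0^{1/\sqrt2}\rho^3\,\mathrm d\rho=1/16$, the left side of \eqref{eq:kernel} exceeds $0.021\,e^{-t^2}$.
\item \emph{The density at $z$.} Completing the square gives
\begin{equation}\label{eq:square}
\varphi_\sigma(z-s)=(2\pi\sigma^2)^{-1/2}\,e^{z^2\sigma^2/2-z^2}\,e^{zs}\,e^{-(z\rho^2-s)^2/(2\sigma^2)} .
\end{equation}
Drop the last factor, put $s=\rho\zeta_j$ and use Step~2. This gives $k(z)\le\varphi(z)/\sigma$.
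\item \emph{The derivative at $z$.} Write the law of $\rho\zeta_j$ as a mixture of uniform laws on $[-R,R]$. Then
\[
|k'(z)|=\E\frac{\varphi_\sigma(z-R)-\varphi_\sigma(z+R)}{2R},\qquad \E\frac{\sinh zR}{zR}=\E e^{z\rho\zeta_j}\le e^{z^2\rho^2/2}.
\]
By \eqref{eq:square}, the first integrand equals
\[
\frac{z\,e^{z^2\sigma^2/2-z^2}}{\sqrt{2\pi}\,\sigma}\cdot\frac{\sinh zR}{zR}\cdot\Theta,\qquad \Theta=\frac{1-e^{-2zR/\sigma^2}}{1-e^{-2zR}}\;e^{-(z\rho^2-R)^2/(2\sigma^2)} .
\]
The fraction in $\Theta$ is at most $\min\big(\sigma^{-2},(1-e^{-2zR})^{-1}\big)$. So $\Theta\le2$ if $\sigma^2\ge1/2$ or $zR\ge1/2$. Otherwise $z\rho^2-R\ge1$, because $z\ge3$, and then $\Theta\le\sigma^{-2}e^{-1/(2\sigma^2)}\le2$. Hence $|k'(z)|\le2z\varphi(z)/\sigma$.
\item Since $\int_0^1\rho^3\sigma^{-1}\,\mathrm d\rho=2/3$, the right side of \eqref{eq:kernel} is at most
\[
\tfrac23(1+2Lz)\varphi(z)\le\tfrac23(1+2L^2)\varphi(L)\,e^{t/L-Lt-t^2/2}\le\tfrac{50}3\varphi(\sqrt{12})\,e^{-t^2}<0.017\,e^{-t^2}.
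\]
Here we used $L\ge\sqrt{12}$ and $t\le L/2$. With Step~4 this proves \eqref{eq:kernel}.\qedhere
\end{steps}
\end{proof}

\subsection{The most efficient dimensionality}

\begin{lemma}\label{lem:num}
For admissible $\zeta$ put $\chi=12\psi_\zeta(D)/D-1$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\zeta=Z$ and $u=1.08$, then $\chi>0.00339$.
\item If $D\ge9/10$, then $\chi\le0.0032$.
\item If $D\le1/2$, then $\chi\le0.0025$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $D=1$ we have $\chi=0$, so let $D<1$. Put $w=x+\eps(t+\zeta)$. For fixed $t$, the best scale $a$ gives the gain $(\E[xw_+])^2/\E w_+^2-\frac14$. By Lemma~\ref{lem:bias} it is enough to consider $0<t\le u$. Put $\delta=u-t$.
\begin{steps}
\item \emph{A bound for $u^2\le22$.} Step~3 of the previous proof, applied to $F(s)=(s-t)_+^3$, gives $\E(\zeta-t)_+^3\le J(t)$. Put $\beta=\eps t$ and $\kappa=\eps^3J(t)\le0.4$. Extending the integrals over $x$ from $[0,1]$ to $[0,\infty)$ gives $\E[xw_-]\le\kappa/6$ and $\E w_-^2\le\kappa/3$. Therefore
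\[
\E[xw_+]\le\tfrac16(2+3\beta+\kappa),\qquad \E w_+^2\ge\tfrac13(1+3\beta+3\beta^2+3\eps^2-\kappa).
\]
Substituting and simplifying, we get at the optimal $t$
\begin{equation}\label{eq:chi}
\chi\le\frac{\frac u6\big[1+(1+\frac{u^2}3)(7+ut+\kappa)\big]J(t)-3\delta^2}{36/u^2+18t/u+3t^2+3-\eps J(t)} .
\end{equation}
Here $\eps J(t)<1$. The numerator is at most $BJ(t)-3\delta^2$, where $B=\frac u6\big[1+(1+\frac{u^2}3)(7.4+ut)\big]$.
\item (i): take $\zeta=Z$, $u=1.08$ and $t=1$. The only loss in the two moment bounds comes from the range $x>1$, which requires $|Z|>6.5$ and contributes less than $10^{-10}$. The right side of \eqref{eq:chi} is $0.18164\ldots/53.514\ldots=0.003394\ldots$, so this choice of $t$ proves (i).
\item (ii): here $u^2\le1/3$, so $B\le1.6u$ and the denominator is at least $110$. By convexity $J(t)\le0.8-0.9t$ on $[0,0.6]$. So the numerator is at most
\[
1.6u(0.8-0.9u)+(1.44u\delta-3\delta^2)\le0.285+0.058<110\cdot0.0032 .
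\]
\item (iii) \emph{for $3\le u^2\le22$.} In the direction $(1,1)$ of the $(u,t)$-plane, the derivative of $\log B$ is at most
\[
\frac1u+\frac{2u}{3+u^2}+\frac{u+t}{7.4+ut}\le0.58+0.58+0.64<1.87 .
\]
By Tool~\ref{tool:J}, $BJ(t)$ decreases in this direction, while $\delta$ is constant. So it suffices to bound $BJ(t)-3\delta^2$ on the edges $t=0$ and $u=\sqrt3$. On the first, $BJ(0)\le1.12u+0.33u^3<3u^2=3\delta^2$.
\item On the second edge, $BJ(t)\le(4.57+t)J(t)$. This function is convex, since $J_2\le1.26J_1$. Its values at $t=\sqrt3,\,1.5,\,1,\,0$ show that it is at most
\[
0.079+0.3\delta\ \ (1.5\le t\le\sqrt3),\qquad 0.73\delta-0.02\ \ (1\le t\le1.5),\qquad 2.15\delta\ \ (0\le t\le1).
\]
The last two bounds are below $3\delta^2$ on their ranges. So the numerator of \eqref{eq:chi} is at most $0.0865$, and it is positive only if $\delta\le\sqrt3-1.5$. In that case $t/u\ge0.866$ at the original point. Since $36/u^2+3t^2\ge20.7\,t/u$, the denominator then exceeds $35$. Hence $\chi\le0.0025$.
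\item (iii) \emph{for $u^2\ge22$.} Put $r=\sqrt{D/3}\le1/5$. Write $w=(Y+h)/\sqrt{12D}$, where $Y$ has mean $0$ and variance $1$. Then $h=3r(1+2\eps t)\ge3r$. The variable $Y$ is symmetric, $\E Y^4\le3$, and $\Prob(|Y|>s)\le2e^{-s^2/2}$.

Let $\nu_k=\E(Y+h)_-^k$. We have $\E[x(Y+h)]=(h+r)/2$. Also $\E[x(Y+h)_-]\le\nu_1/2$, because $(Y+h)_-$ decreases in $x$. Hence $4\psi_\zeta(D)+1\le(h+r+\nu_1)^2/(1+h^2-\nu_2)$, that is,
\[
r^2\chi\le\frac{(1+r^2)\nu_2+2(h+r)\nu_1+\nu_1^2-(1-rh)^2}{1+h^2-\nu_2}.
\]
By symmetry, $\nu_1^2\le\nu_2/2$ and $\nu_2+2h\nu_1=\frac12\Lambda$, where $\Lambda=\E(Y^2-h^2)_+$. So the numerator is at most $0.77\Lambda-(1-rh)^2$. The denominator is at least $h^2$.
\item For $h\le1$, the inequality $\min(Y^2,h^2)\ge h^2(\frac23Y^2-\frac19Y^4)$ gives $\Lambda\le1-h^2/3$. For $1\le h\le4$ we use $\Lambda\le\E Y^4/(4h^2)\le3/(4h^2)$. In both cases $0.77\Lambda<(1-h/5)^2$, so the numerator is negative. For $h>4$ we have $0.77\Lambda\le3.08\,e^{-8}<0.0011$. A positive numerator then forces $rh>0.96$, and $\chi\le0.0011/0.96^2<0.0025$.\qedhere
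\end{steps}
\end{proof}

\subsection{The solution}

\begin{theorem}[the dense model]\label{thm:dense}
Let $p=1$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item \emph{Optimal loss.} $\Dstar$ is a nonempty compact subset of $(\frac12,\frac9{10})$, and
\[
f(\alpha)=\alpha\,\hat\psi(1/\alpha)\quad(1\le\alpha<\infty),\qquad \gamma=\max_D\frac{\psi(D)}D>\frac{1.00339}{12},\qquad \alpha_c=\frac1{\max\Dstar}.
\]
\item \emph{Sum rule.} For all $d,n$, all $W\in\R^{d\times n}$ and all $\tau\in[0,\frac12]$,
\[
\Dtot\ge g(W)/\gamma\ge d-12\Delta,\qquad \Dtot^{(\tau)}\ge d-13500\,\Delta .
\]
Every near-optimal sequence at a ratio $\alpha\in[1,\infty]$ has $\Dtot=d-o(d)$.
\item \emph{Feature count.} Take a near-optimal sequence at a ratio $\alpha\in[\alpha_c,\infty]$, a threshold $\tau\in(0,\frac12]$ and an open set $\mathcal U\supset\Dstar$. All but $o(d)$ of the columns of norm above $\tau$ have $D_i\in\mathcal U$. Moreover
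\[
\frac{10}9<\alpha_c\le\liminf\frac{n_\tau}d\le\limsup\frac{n_\tau}d\le\frac1{\min\Dstar}<2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\begin{steps}
\item By Lemma~\ref{lem:num} and the continuity of $\psi$, the maximum $\gamma_0$ of $\psi(D)/D$ exists, $12\gamma_0>1.00339$, and $\Dstar$ is as stated. Hence $\hat\psi(D)=\gamma_0D$ exactly when $D\le\max\Dstar$. The function $\psi$ is continuous on $[0,1]$ and attains its maximum $1/12$ only at $D=1$. So $\hat\psi$ is strictly increasing.
\item \emph{Upper bound.} By \eqref{eq:reduce}, $g_i\le\hat\psi(D_i)\le\gamma_0D_i$ for every feature. Here we use Lemma~\ref{lem:gauss} if $D_i\ge1/2$, and Lemma~\ref{lem:num}(iii) otherwise. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
g(W)\le n\,\hat\psi(\Dtot/n)\le\gamma_0\Dtot .
\end{equation}
With Tool~\ref{tool:cap} and Lemma~\ref{lem:P2}(ii), this gives $f(\alpha)\le\alpha\hat\psi(1/\alpha)$ and $\gamma\le\gamma_0$.
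\item \emph{Lower bound.} Apply Lemma~\ref{lem:mix} with $m=1$, where $\bG=a/D$ with probability $D$ and $\bG=0$ otherwise. Then $\bar G=a$, $\sigma_1=a\eps$ and $\E\rank\bG=D$. Optimising $a$ and $b$ gives $Df(1/D)\ge\psi(D)$. The function $D\mapsto Df(1/D)$ is concave and non-negative, so it dominates $\hat\psi$. This proves (a).
\item The first inequality in (b) is \eqref{eq:jensen}. The last claim of (b) also follows from \eqref{eq:jensen}, by (a) and the strict monotonicity of $\hat\psi$.
\item We can write the deficit as a sum of non-negative terms:
\begin{equation}\label{eq:split}
\Delta=\gamma(d-\Dtot)+\sum_i(\gamma D_i-g_i).
\end{equation}
If $\|W_i\|\le1/2$, then $12g_i\le1.0025D_i$. For $D_i\le1/2$ this is Lemma~\ref{lem:num}(iii), and for $D_i>1/2$ it follows from $12g_i\le2a_i\le1/2$. So $12\Delta\ge0.00089\,(d-\Dtot^{(\tau)})$, which completes (b).
\item (c): here $\Delta=o(d)$. By Lemmas~\ref{lem:gauss} and \ref{lem:num} and compactness, there is $c_{\mathcal U}>0$ with $\gamma D_i-g_i\ge c_{\mathcal U}D_i$ whenever $D_i\notin\mathcal U$. By \eqref{eq:split}, the set $I$ of these features has $D_I=o(d)$.
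\item Let $D_i^\circ\ge D_i$ be the dimensionalities in the pruned matrix $W^\circ$ of Lemma~\ref{lem:P3}. By Tool~\ref{tool:cap} and (b),
\[
\sum_{i\notin T_0}(D_i^\circ-D_i)\le d-\Dtot+D_{T_0}=o(d).
\]
So $\sum_{i\in I\setminus T_0}D_i^\circ=o(d)$. By Lemma~\ref{lem:P4}(i), a column of $W^\circ$ of norm above $\tau$ has $D_i^\circ\ge c\tau^2$. By Lemma~\ref{lem:P3}, $T_0$ contains $o(d)$ columns of norm above $\tau$. Hence so does $I$. The count follows from $\Dtot^{(\tau)}=d-o(d)$ by shrinking $\mathcal U$.\qedhere
\end{steps}
\end{proof}

\begin{remark}[numerical values, not used in any proof]
Maximising the right side of \eqref{eq:chi} over $t$ gives about $0.00338$, $0.00340$ and $0.00338$ at $u=1.02$, $1.08$ and $1.14$. This suggests that $\Dstar$ is a single point near $0.72$, with $\alpha_c\approx1.39$ and $12\gamma\approx1.0034$. So superposition beats $d$ orthogonal features by only about $0.34\%$ of the gain, which may explain why the dense model is usually described as free of superposition. With this value of $\gamma$, part (b) says that every dense model that does at least as well as the orthogonal solution has $\Dtot\ge0.996\,d$, at any size. The sweep in \cite{tajfar}, which includes $p=1$, reports $\Dtot\ge0.997\,d$.
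\end{remark}

\section{Contributions and open problems}\label{sec:open}

\begin{center}\small
\begin{tabular}{@{}p{6.2cm}p{1.6cm}p{1.2cm}p{5.7cm}@{}}
\toprule
What is new & Label & Status & Closest earlier work\\
\midrule
Features can be traded for as many dimensions as their dimensionalities add up to. & Thm~\ref{thm:exchange} & proved & The capacity bound \cite{scherlis}; the scalar Hadamard construction \cite{cowsik}.\\
The loss bounds the dimensionality outside $O(d)$ features, and the effect of a threshold or ridge term. & Thm~\ref{thm:core} & proved & Stability bounds in the weights, without reference to the loss \cite{tajfar}.\\
A sharp transition between full and partial representation at every density. & Thm~\ref{thm:transition} & proved & Experiments and a Gaussian approximation \cite{guo}.\\
The exact limiting loss, the sum rule and superposition for dense features. & Thm~\ref{thm:dense} & proved & Gaussian formulas under an ansatz \cite{cowsik,guo}; the quadratic model \cite{scherlis}; the sum rule as a hypothesis \cite{ivanov}.\\
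\bottomrule
\end{tabular}
\end{center}

\subsection{Limitations}

\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Setting.} The features are independent, identically distributed and equally important, and the weights are tied. By symmetry, the loss cannot decide \emph{which} features are represented.
\item \emph{The deficit.} $\Delta$ is measured against the best rate over all widths. For global minimisers with $n\ge\alpha_cd$ we prove $\Delta=o(d)$, without a rate.
\item \emph{The reported discrepancy.} Theorem~\ref{thm:transition} rules out a $24.8\%$ discrepancy for near-optimal models at large width and small threshold. Our constants do not decide whether the particular run in \cite{tajfar}, with $d=30$ and $\tau=0.2$, was suboptimal.
\end{itemize}

\subsection{Open problems}

\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Determine $\gamma$ and $\alpha_c$ for some $p<1$. The inputs are then skewed, and the symmetry behind Lemma~\ref{lem:gauss} is lost.
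\item Show that $\Dstar$ is a single point. More generally, decide at which densities all near-optimal models above the transition have the same limiting feature count.
\item Decide whether the term $\tau^2d$ in Theorem~\ref{thm:core}(b) can be dropped for small $\tau$. For $p=1$, Theorem~\ref{thm:dense}(b) bounds the hidden dimensionality without it.
\item Extend the certificate to unequal importances, where the loss could also identify individual features across training runs.
\end{enumerate}

\end{document}
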